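# Nonlinear principal components of isotropic log-concave vectors: the cube spectrum, up to constants, after convex trimming

Claude

*Autonomous unpublished manuscript*

The variances of the nonlinear principal components of a random vector are the reciprocals of the nonzero Neumann eigenvalues of its weighted Laplacian. We prove that, for any $A\ge1$, every isotropic log-concave vector in $\mathbf R^n$ can be conditioned on a convex set of probability at least $1-(n+1)^{-A}$ so that all its nonlinear variances agree with those of the isotropic cube, up to a factor depending only on $A$. In particular, every isotropic convex body contains a convex body with 99% of its volume whose entire Neumann spectrum is within a universal factor of that of the cube. An example shows that the trimming cannot be omitted. The main step bounds the number of components above a given variance, for log-concave vectors with covariance at most the identity, in terms of the moment generating function on a ball. The recent Kannan–Lovász–Simonovits and slicing theorems are used as inputs.

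*AMS 2020 subject classifications.* Primary 62H25; secondary 35P15, 52A23, 60E15.

*Key words and phrases.* Nonlinear principal components, moment generating function, log-concave distribution, Neumann eigenvalues.

**1. Introduction.** Let $\mathbf X$ be a random vector (r.v.) in $\mathbf R^n$ with a density and covariance matrix $\Sigma$. In the sense of Salinelli (1998), its $k$th *nonlinear principal component* (NLPC) is $\varphi_k(\mathbf X)$, where $\varphi_k$ solves

$$
\begin{aligned}
&\text{maximize} && \operatorname{Var}\psi(\mathbf X)\\
&\text{subject to} && \mathbf E|\nabla\psi(\mathbf X)|^2=1,\qquad \mathbf E\psi(\mathbf X)=0,\\
&&& \mathbf E\big(\psi(\mathbf X)\varphi_s(\mathbf X)\big)=0,\qquad s<k .
\end{aligned}\tag{1}
$$

We write $\lambda_k^*$ for the maximum. If $\mathbf X$ is uniform on a domain, $1/\lambda_k^*$ is the $k$th nonzero Neumann eigenvalue of that domain.

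Salinelli computed these variances for rectangles and related the existence of NLPCs to the finiteness of the moment generating function (m.g.f.). He asked how many components should be retained and how the nonlinear variances are related to the linear ones, and left both questions largely open. The theory was extended to other densities by Salinelli (2009) and by Chen, Hansen and Scheinkman (2009).

Suppose that $\mathbf X$ is log-concave and *isotropic*, that is, centered with $\Sigma=I$. Then both ends of the sequence $(\lambda_k^*)$ are understood. The conjecture of Kannan, Lovász and Simonovits (1995), or KLS conjecture, says that $\lambda_1^*$ is bounded by a universal constant. It was proved by Bizeul, Klartag and Lehec (2026), building on work of Song and Zhang; see also Balasubramanian and Kasiviswanathan (2026). For a convex body, Weyl's law and the slicing theorem of Klartag and Lehec (2025) show that $\lambda_k^*$ is eventually of order $n^{-1}k^{-2/n}$. At both ends, therefore, every isotropic convex body resembles the cube. However, Weyl's law does not say when the asymptotic regime begins.

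Much less is known in between. Lower bounds follow from the inequalities of Kröger (1992) and Liu (2014). Milman (2018) proved that the variances of a uniformly log-concave r.v. are dominated by those of the corresponding normal r.v., and treated a few other laws, such as $\ell_p^n$ balls with $p\ge2$. His method requires a Lipschitz transport map. OpenAI (2026) proved a dimension-free logarithmic Sobolev inequality for subgaussian log-concave laws. Inserted in the heat kernel method of Wang (2000), it gives $\lambda_k^*\le Cn/\log^2k$ for $2\le k\le e^n$. This says nothing new for $k\le e^{\sqrt n}$.

In this paper we determine the whole sequence, up to constants, for every isotropic log-concave r.v. after a *convex trimming*, that is, after conditioning on a convex set whose complement has polynomially small probability. The answer is always the sequence of the cube. For such vectors this settles how many components are needed: for $1/n\le\delta\le c$, the logarithm of the number of NLPCs with variance above $\delta$ is of order $\delta^{-1}\log(en\delta)$. Without trimming, even for convex bodies, $\lambda_k^*$ can be too large by a factor of order $n^{2/3}/\log n$.

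The m.g.f. is the link between the trimming and the spectrum. We show that a bound on the m.g.f., somewhat weaker than subgaussianity, controls all the nonlinear variances. We then show that this bound can always be achieved by cutting off half-spaces of small total probability.

Several ideas come from earlier work. Bounding eigenvalues through a Harnack inequality is due to Wang (1997, 2000). Decomposing a measure into approximate exponential tilts according to its score is an idea of Eldan (2018) and Austin (2019); nearly extremal scores and Gaussian observations also appear in OpenAI (2026). Repeated removal of half-spaces resembles the outlier removal of Dunagan and Vempala (2004). Convex restrictions yielding logarithmic Sobolev inequalities are studied in Section 10 of arXiv:2612.43060.

Section 2 states the results. Section 3 studies the diffusion associated with $\mathbf X$, and Section 4 derives upper bounds from the m.g.f. Section 5 constructs the trimming and proves the lower bounds. Section 6 treats two examples.

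**2. Definitions and main results.** The letters $c,C$ denote positive universal constants, which may change from line to line. A subscript indicates dependence on a parameter, and $\asymp$ means equality up to universal factors. The norm $|\cdot|$ is Euclidean or Hilbert–Schmidt.

A r.v. is called log-concave if it has a log-concave density. We denote its law by $\mu$ and put $\Lambda(\theta)=\log\mathbf Ee^{\langle\theta,\mathbf X\rangle}$. The space $C_c^\infty(\mathbf R^n)$ is dense in the weighted Sobolev space $H^1(\mu)$ [Barthe and Klartag (2020), Appendix].

DEFINITION 1. The $k$th *nonlinear variance* of a log-concave r.v. is

$$
\lambda_k^*(\mathbf X)=\sup_E\ \min_{\psi\in E\setminus\{0\}}\frac{\operatorname{Var}\psi(\mathbf X)}{\mathbf E|\nabla\psi(\mathbf X)|^2},
$$

where $E$ runs over the $k$-dimensional spaces of centered functions in $H^1(\mu)$. The *counting function* is $N(\kappa)=1+\#\{k:\lambda_k^*>1/\kappa\}$.

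By the min–max principle, $N(\kappa)$ is the rank of the spectral projection onto $[0,\kappa)$ of the operator associated with the form $\int|\nabla\psi|^2d\mu$. If $\lambda_k^*\to0$, the spectrum is discrete and all the problems (1) have solutions. We then say that $\mathbf X$ *admits NLPCs*.

With $u=\log(k+1)$, define

$$
s_k=\begin{cases}\min\{1,\ u^{-1}\log(en/u)\},& u\le n,\\[2pt] n^{-1}e^{-2u/n},& u>n.\end{cases}\tag{2}
$$

Let $s_k'$ be defined in the same way, with $e^{-u/n}$ in place of $e^{-2u/n}$. In Section 6 we check that $s_k$ and $s_k'$ are the orders of the nonlinear variances of the isotropic cube and of the standard normal law, respectively.

THEOREM 2. *Let $A\ge1$ and let $\mathbf X$ be an isotropic log-concave r.v. in $\mathbf R^n$. There is a bounded open convex set $D$ with $\mathbf P(\mathbf X\in D)\ge1-(n+1)^{-A}$ such that the r.v. $\tilde{\mathbf X}$ obtained by conditioning $\mathbf X$ on $D$ admits NLPCs, and*

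$$
c\,s_k\le\lambda_k^*(\tilde{\mathbf X})\le C_A\,s_k\qquad\text{for all }k\ge1 .
$$

COROLLARY 3. *Every convex body whose uniform law is isotropic contains a convex body with at least 99% of its volume whose $k$th nonzero Neumann eigenvalue is, for every $k\ge1$, within a universal factor of that of $(-\sqrt3,\sqrt3)^n$.*

Theorem 2 rests on two results about untrimmed vectors. Put

$$
\ell(s)=s\log(e+n/s),\qquad \ell(0)=0 .
$$

This function is increasing and concave, $\ell(s)\ge s$, and $\ell(as)\le a\ell(s)$ for $a\ge1$. We consider the condition

$$
\Lambda(\theta)\le K\ell(|\theta|^2).\tag{3}
$$

THEOREM 4. *Let $\mathbf X$ be log-concave and centered with $\Sigma\le I$, and let $K\ge1$. There is a universal constant $C_0$ for which the following hold:*

(i) *if $\kappa>0$ and* (3) *holds for $|\theta|^2\le C_0\kappa$, then $\log N(\kappa)\le CK\ell(\kappa)$;*

(ii) *if* (3) *holds for all $\theta$, then $\mathbf X$ admits NLPCs and $\lambda_k^*\le C_Ks_k'$ for all $k$;*

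(iii) *if* (3) *holds for all $\theta$, and either $\mathbf X$ is uniform or $|\mathbf X|\le K\sqrt n$ a.s., then $\lambda_k^*\le C_Ks_k$ for all $k$.*

THEOREM 5. *Every isotropic log-concave r.v. satisfies $\lambda_k^*\ge c\,s_k$ for all $k\ge1$.*

We use two deep facts. The first is the KLS theorem [Bizeul, Klartag and Lehec (2026), Theorem 1.1]: for log-concave $\mu$,

$$
\operatorname{Var}_\mu f\le C\|\Sigma\|_{\rm op}\int|\nabla f|^2d\mu .\tag{4}
$$

The second is the slicing theorem [Klartag and Lehec (2025)]: an isotropic log-concave density on $\mathbf R^n$ is bounded by $C^n$.

When $\Sigma\le2I$, inequality (4) implies [Gromov and Milman (1983)] that every 1-Lipschitz function $g$ satisfies

$$
\mu\big(|g-\textstyle\int g\,d\mu|\ge r\big)\le Ce^{-cr}.\tag{5}
$$

If $\mu$ is also centered, it follows that $\Lambda(\theta)\le C|\theta|^2$ for $|\theta|\le c$. Consequently, on any ball about the origin and for $K\ge1$,

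$$
\Lambda(\theta)\le K\big(\ell(|\theta|^2)+1\big)\quad\text{implies}\quad\Lambda(\theta)\le CK\ell(|\theta|^2).\tag{6}
$$

Finally, the chain rule shows that for a square matrix $B$,

$$
aI\le B'B\le bI\quad\text{implies}\quad a\lambda_k^*(\mathbf X)\le\lambda_k^*(B\mathbf X)\le b\lambda_k^*(\mathbf X).\tag{7}
$$

**3. Some properties of the associated diffusion.** We call $\mu=e^{-V}dx$ *regular* if it is centered, $\Sigma\le2I$, $V$ is smooth with derivatives of polynomial growth, and $aI\le\nabla^2V\le bI$ for some $a,b>0$. No estimate below depends on $a$ or $b$.

Any centered log-concave $\mu$ with $\Sigma\le I$ can be approximated by regular laws. Convolve it with $N(0,\delta I)$, multiply the density by $e^{-\delta|x|^2/2}$, normalize and recenter. The resulting law $\mu_\delta$ is regular for small $\delta$ [Bizeul, Klartag and Lehec (2026), Section 2], and it converges to $\mu$ in total variation. For small $\delta$ and $g\ge0$,

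$$
\int g\,d\mu_\delta\le2\,\mathbf Eg(\mathbf X+\sqrt\delta\,\mathbf G-b_\delta),\tag{8}
$$

where $\mathbf G$ is an independent standard normal r.v. and $b_\delta\to0$. Testing on finite-dimensional subspaces of $C_c^\infty$ gives

$$
N_\mu(\kappa)\le\liminf_{\delta\to0}N_{\mu_\delta}(\kappa).\tag{9}
$$

In the rest of this section $\mu$ is regular. The operator $\Delta_\mu=\Delta-\langle\nabla V,\nabla\rangle$ is essentially self-adjoint on $C_c^\infty$ and has discrete spectrum. Its semigroup $P_t$ is that of the diffusion

$$
dX_t^x=-\nabla V(X_t^x)\,dt+\sqrt2\,dB_t,\qquad X_0^x=x,
$$

where all starting points share one Brownian motion. Let $W$ be the quadratic Wasserstein distance and $H(\cdot\,|\,\cdot)$ the relative entropy. Let $\pi_t^x$ be the law of $X_t^x$, and put

$$
w_t(x)=W(\pi_t^x,\mu).
$$

Since $V$ is convex, the map $x\mapsto X_t^x$ is a contraction. Hence $w_t(x)$ is 1-Lipschitz in $x$ and nonincreasing in $t$. Convexity also gives two standard inequalities:

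$$
W^2(\nu,\pi_t^x)\le4t\,H(\nu\,|\,\pi_t^x),\tag{10}
$$

$$
(P_tg(x))^2\le P_t(g^2)(y)\,e^{|x-y|^2/2t}.\tag{11}
$$

The first follows from the local logarithmic Sobolev inequality and the theorem of Otto and Villani (2000). The second is Wang's Harnack inequality. See Bakry, Gentil and Ledoux (2014), Sections 5.5, 5.6 and 9.6.

LEMMA 6. *For $t\ge0$, $\int w_t^2\,d\mu\le Cne^{-ct}$.*

PROOF. We first obtain a spectral gap on vector fields [compare Johnsen (2000)]. For $v\in C_c^\infty(\mathbf R^n;\mathbf R^n)$ put

$$
\mathcal E(v)=\int\big(|\nabla v|^2+\langle\nabla^2V\,v,v\rangle\big)d\mu,\qquad d^*v=\langle\nabla V,v\rangle-\operatorname{div}v .
$$

Integration by parts gives

$$
\int(d^*v)^2d\mu=\int\Big(\sum_{i,j}\partial_iv_j\,\partial_jv_i+\langle\nabla^2V\,v,v\rangle\Big)d\mu\le\mathcal E(v).
$$

It also gives $\int\langle v,\theta\rangle d\mu=\int\langle x,\theta\rangle\,d^*v\,d\mu$, so $|\int v\,d\mu|^2\le2\mathcal E(v)$. Applying (4) to the components of $v$, we obtain

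$$
\int|v|^2d\mu\le C\mathcal E(v).\tag{12}
$$

Let $J_t$ be the Jacobian of $x\mapsto X_t^x$. It solves $\dot J_t=-\nabla^2V(X_t^x)J_t$, and $\|J_t\|_{\rm op}\le1$. For matrix fields $Q$ define

$$
T_tQ(x)=\mathbf E\big[J_t'\,Q(X_t^x)\,J_t\big].
$$

This is a strongly continuous contraction semigroup on $L^2(\mu;\mathbf R^{n\times n})$. By Itô's formula, its generator acts on $C_c^\infty$ as

$$
\mathcal LQ=\Delta_\mu Q-\nabla^2V\,Q-Q\,\nabla^2V .
$$

As a bounded symmetric perturbation of $\Delta_\mu$, this operator is essentially self-adjoint, so $T_t=e^{t\mathcal L}$.

Apply (12) to each column of $Q$ and discard the nonnegative contribution of $Q\nabla^2V$. We get $-\mathcal L\ge c$, and therefore

$$
\int\mathbf E|J_t|^2d\mu=\langle I,T_tI\rangle_{L^2(\mu)}\le ne^{-ct}.
$$

Finally, apply (4) to $x\mapsto X_t^x$ for each Brownian path:

$$
\int w_t^2d\mu\le\mathbf E\iint|X_t^x-X_t^y|^2d\mu(x)\,d\mu(y)\le C\int\mathbf E|J_t|^2d\mu.\qquad\square
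$$

The law $\mu$ need not satisfy a good transport–entropy inequality. The next lemma shows that it satisfies one on average over any decomposition.

LEMMA 7. *Let $\mathbf X\sim\mu$ and let $U$ be a r.v. on the same space. Let $\mu_U$ be the conditional law of $\mathbf X$ given $U$, and let $I(\mathbf X;U)$ be the mutual information. For $t>0$,*

$$
\mathbf EW^2(\mu_U,\mu)\le8t\,I(\mathbf X;U)+Cne^{-ct}.\tag{13}
$$

*If $B$ is an event determined by $U$, of probability $m>0$, then*

$$
\mathbf E\big[1_BW^2(\mu_U,\mu)\big]\le8t\,I(\mathbf X;U)+Cm\big(ne^{-ct}+\log^2(e/m)\big).\tag{14}
$$

PROOF. Construct $\mathbf Z$, conditionally independent of $U$ given $\mathbf X$, so that $(\mathbf Z,\mathbf X)$ has the law of the stationary diffusion at times $0$ and $t$. The law of $\mathbf X$ given $\mathbf Z$ is $\pi=\pi_t^{\mathbf Z}$. Let $\pi_U$ be its law given $(\mathbf Z,U)$. Then

$$
\mathbf EH(\pi_U|\pi)=I(\mathbf X;U|\mathbf Z)\le I(\mathbf X,\mathbf Z;U)=I(\mathbf X;U).
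$$

Since $\mu_U=\mathbf E[\pi_U|U]$, the convexity of $W^2$, the triangle inequality and (10) give

$$
\mathbf E\big[1_BW^2(\mu_U,\mu)\big]\le\mathbf E\big[1_BW^2(\pi_U,\mu)\big]\le8t\,I(\mathbf X;U)+2\,\mathbf E\big[1_Bw_t(\mathbf Z)^2\big].
$$

Taking $B$ to be the whole space, Lemma 6 yields (13).

For (14), let $\bar w=\int w_t\,d\mu$, so that $\bar w^2\le Cne^{-ct}$. By (5),

$$
\mathbf E\big[1_B(w_t(\mathbf Z)-\bar w)^2\big]\le\int_0^\infty2r\min\{m,Ce^{-cr}\}\,dr\le Cm\log^2(e/m).\qquad\square
$$

Let $\rho_\kappa$ be the sum of the squares of the $L^2(\mu)$-orthonormal eigenfunctions of $-\Delta_\mu$ with eigenvalue below $\kappa$. Thus $N(\kappa)=\int\rho_\kappa\,d\mu$.

LEMMA 8. *For $t\ge0$ and $\kappa,R>0$,*

$$
\rho_\kappa(x)\le\exp\big(8t\kappa+4\sqrt\kappa\,w_t(x)\big),\tag{15}
$$

$$
N(\kappa)\le e^{3n}\Big(1+\frac{4R\sqrt\kappa}{n}\Big)^n+\int_{|x|\ge R}e^{4\sqrt\kappa(|x|+\sqrt{2n})}d\mu .\tag{16}
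$$

PROOF. The number $\rho_\kappa(x)$ is the maximum of $h(x)^2$ over unit vectors $h$ in the span of these eigenfunctions. Each such $h$ equals $P_sg$ with $\|g\|_2\le e^{s\kappa}$. Hence

$$
\rho_\kappa(x)\le e^{2s\kappa}\sup_{\|g\|_2\le1}(P_sg(x))^2\qquad(s>0).\tag{17}
$$

By monotone convergence it suffices to consider bounded $g$.

Put $Q_s\phi(x)=\inf_y\{\phi(y)+|x-y|^2/2s\}$. Let $\phi=\log(P_{3t}g^2+\eta)$ with $t,\eta>0$, so that $\int\phi\,d\mu\le\log(1+\eta)$. By (11),

$$
(P_{3t}g)^2\le e^{Q_{3t}\phi}=e^{Q_{2t}Q_t\phi}.
$$

The dual form of (10) [Bobkov and Götze (1999)] is $\int e^{Q_{2t}f}d\pi_t^x\le\exp\int f\,d\pi_t^x$. Therefore

$$
(P_{4t}g(x))^2\le\int(P_{3t}g)^2d\pi_t^x\le\exp\int Q_t\phi\,d\pi_t^x\le\exp\Big(\int\phi\,d\mu+\frac{w_t(x)^2}{2t}\Big).
$$

Letting $\eta\to0$ and using (17), we get $\rho_\kappa(x)\le\exp(8t\kappa+w_t(x)^2/2t)$ for every $t>0$. Apply this at time $t+w_t(x)/(4\sqrt\kappa)$. Since $w_t$ is nonincreasing in $t$, (15) follows.

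For (16), on $\{|x|\ge R\}$ we use (15) with $t=0$ and $w_0(x)\le|x|+\sqrt{2n}$. Elsewhere we take $s=n/\kappa$ and $r=n/\sqrt\kappa$. Integrating (11) in $y$ and using (17),

$$
\rho_\kappa(x)\le e^{2n}\Big(\int e^{-|x-y|^2/2s}d\mu(y)\Big)^{-1}\le\frac{e^{3n}}{\mu(B(x,r))}.
$$

The ball $B(0,R)$ is covered by at most $(1+4R/r)^n$ balls of radius $r/2$. On each of them, the integral of $1/\mu(B(x,r))$ with respect to $\mu$ is at most 1. $\square$

**4. Upper bounds from the moment generating function.** To integrate (15) we need an exponential moment of the Lipschitz function $w_t$, whereas the m.g.f. describes only linear functions. The following result closes this gap.

THEOREM 9. *There is a universal $M\ge1$ with the following property. Let $\mu$ be regular, $\beta>0$ and $K\ge1$. If* (3) *holds for $|\theta|\le M\beta$, then every 1-Lipschitz function $g$ satisfies*

$$
\log\int e^{\beta(g-\int g\,d\mu)}d\mu\le CK\ell(\beta^2).
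$$

PROOF. Let $\mathcal C$ be the class of probability measures $\nu=e^f\mu$ such that $f$ is bounded and smooth, its derivatives have polynomial growth, and $|\nabla f|\le\beta$. Put

$$
H(\nu)=\int f\,d\nu,\qquad\mathcal J(\nu)=\int|\nabla f|^2d\nu,\qquad\mathcal K(\nu)=\int|\nabla^2f|^2d\nu .
$$

The class $\mathcal C$ is preserved by the evolution $\nu^s=(P_se^f)\mu$, because $|\nabla P_se^f|\le P_s|\nabla e^f|$. Along this evolution we have the standard relations

$$
\frac{dH}{ds}=-\mathcal J,\qquad\frac{d\mathcal J}{ds}\le-2\mathcal K,\qquad W(\nu^s,\mu)\le\int_s^\infty\sqrt{\mathcal J(\nu^r)}\,dr .\tag{18}
$$

Moreover, let $(\mathbf Y,\mathbf X)$ be an optimal coupling of $\nu=e^f\mu$ and $\mu$, where $f$ is bounded and smooth with $\mathcal J(\nu)<\infty$. The displacement convexity of entropy gives

$$
H(\nu)\le\mathbf E\langle\nabla f(\mathbf Y),\mathbf Y-\mathbf X\rangle\le W(\nu,\mu)\sqrt{\mathcal J(\nu)}.\tag{19}
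$$

For these facts see Otto and Villani (2000) and Ambrosio, Gigli and Savaré (2008), Section 10.4.

Let $T$ be the least constant such that $H\le T\ell(\mathcal J)$ on $\mathcal C$. It is finite, since a regular law satisfies a logarithmic Sobolev inequality and $\ell(s)\ge s$. We shall prove that $T\le16MK$. We may assume $T\ge M$. In Steps 1–3, the constants $C$ do not depend on $M$.

*Step 1: a nearly extremal law with small Hessian.* Choose $\nu^0\in\mathcal C$ with $j=\mathcal J(\nu^0)>0$ and $H(\nu^0)\ge T\ell(j)/2$. Put

$$
l=\log(e+n/j),\qquad\tau=Tl,
$$

so that $\tau j/2\le H(\nu^0)\le\tau j$. By (18), $\mathcal J(\nu^s)\le j$ and $\int_0^\infty\mathcal K(\nu^s)\,ds\le j/2$. Hence, for some $s\le\tau/4$, the law $\nu=\nu^s=e^f\mu$ satisfies

$$
\tau j/4\le H(\nu)\le\tau j,\qquad\mathcal J(\nu)\le j,\qquad\mathcal K(\nu)\le2j/\tau .\tag{20}
$$

For $0<a\le j$ we have

$$
\frac{\ell(a)}{\ell(j)}\le\frac aj\Big(1+\log\frac ja\Big)\le4\Big(\frac aj\Big)^{3/4}.
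$$

Thus $H\le4\tau j(\mathcal J/j)^{3/4}$ along the evolution. Equivalently, $\mathcal J^{-1/2}\le j^{-1/2}(4\tau j/H)^{2/3}$. Writing $\sqrt{\mathcal J}=-\mathcal J^{-1/2}\,dH/ds$ in (18), we obtain

$$
W(\nu,\mu)\le j^{-1/2}\int_0^{\tau j}(4\tau j/h)^{2/3}dh\le8\tau\sqrt j .\tag{21}
$$

*Step 2: a noisy observation nearly determines the score.* Let $(\mathbf Y,\mathbf X)$ be an optimal coupling of $\nu$ and $\mu$. Put

$$
v=\nabla f(\mathbf Y),\qquad U=\sqrt{M\tau}\,v+\mathbf G,
$$

where $\mathbf G$ is an independent standard normal r.v. Let $\nu_U$ and $\mu_U$ be the conditional laws of $\mathbf Y$ and $\mathbf X$ given $U$, and write $\mathcal I=I(\mathbf Y;U)$. The chain rule, data processing and the capacity bound for the Gaussian channel give

$$
\mathbf EH(\nu_U|\mu)=H(\nu)+\mathcal I,\qquad\mathbf EH(\mu_U|\mu)\le\mathcal I\le M\tau j/2 .\tag{22}
$$

Up to an additive constant, $\log(d\nu_U/d\mu)=f-|U-\sqrt{M\tau}\,\nabla f|^2/2$. Its gradient at $\mathbf Y$ is $v+\sqrt{M\tau}\,\nabla^2f(\mathbf Y)\mathbf G$. By (20),

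$$
\mathbf E\mathcal J(\nu_U)=\mathcal J(\nu)+M\tau\mathcal K(\nu)\le3Mj .
$$

By (21), $\mathbf EW^2(\nu_U,\mu_U)\le\mathbf E|\mathbf Y-\mathbf X|^2\le64\tau^2j$. Next apply (13) with $t=Cl$, chosen so that $ne^{-ct}\le j$. Using (22) and $T\ge M$,

$$
\mathbf EW^2(\mu_U,\mu)\le Cl(\mathcal I+j)\le ClM\tau j\le C\tau^2j .
$$

Hence $\mathbf EW^2(\nu_U,\mu)\le C\tau^2j$. Applying (19) to $\nu_U$ and using the Cauchy–Schwarz inequality,

$$
H(\nu)+\mathcal I\le C\sqrt M\,\tau j .\tag{23}
$$

This improves (22) by a factor of order $\sqrt M$.

Let $\hat v=\mathbf E[v|U]$. By the identity of Guo, Shamai and Verdú (2005), $2\mathcal I$ is the integral of the minimum mean square error over signal-to-noise ratios in $[0,M\tau]$. That error is nonincreasing, so (23) gives

$$
\mathbf E|v-\hat v|^2\le\frac{2\mathcal I}{M\tau}\le\frac{Cj}{\sqrt M}.\tag{24}
$$

*Step 3: reduction to linear functions.* By (19) and (20),

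$$
\tau j/4\le\mathbf E\langle v-\hat v,\mathbf Y-\mathbf X\rangle+\mathbf E\langle\hat v,\mathbf Y\rangle-\mathbf E\langle\hat v,\mathbf X\rangle .
$$

By (21) and (24), the first term is at most $CM^{-1/4}\tau j$.

For the other two we use the inequality $\int\langle\theta,x\rangle\,d\sigma\le H(\sigma|\mu)+\Lambda(\theta)$ conditionally on $U$. We take $(\sigma,\theta)=(\nu_U,M\hat v)$ and then $(\sigma,\theta)=(\mu_U,-M\hat v)$. Since $|\hat v|\le\beta$, condition (3) applies, and the concavity of $\ell$ gives

$$
\mathbf E\Lambda(\pm M\hat v)\le K\ell(M^2j)\le KM^2lj .
$$

Together with (22) and (23), this yields

$$
\mathbf E\langle\hat v,\mathbf Y\rangle-\mathbf E\langle\hat v,\mathbf X\rangle\le CM^{-1/2}\tau j+2KMlj .
$$

Dividing by $\tau j$, we find $1/4\le CM^{-1/4}+2KM/T$. Fix $M$ so that $CM^{-1/4}\le1/8$. Then $T\le16MK$.

*Step 4: Herbst's argument.* By truncation and mollification, we may assume that $g$ is centered and smooth, and bounded together with its derivatives. Put $\Psi(b)=\log\int e^{bg}d\mu$. For $0<b\le\beta$, the law $e^{bg-\Psi(b)}\mu$ belongs to $\mathcal C$. Its entropy is $b\Psi'(b)-\Psi(b)$, and it has $\mathcal J\le b^2$. Hence $(\Psi(b)/b)'\le T\log(e+n/b^2)$. Integration gives $\Psi(\beta)\le3T\ell(\beta^2)$. $\square$

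PROOF OF THEOREM 4. (i) Take $C_0=16M^2$. By (8) and (6), the regular approximations $\mu_\delta$ satisfy (3) on the same ball, with $CK$ in place of $K$. By (9) we may therefore assume that $\mu$ is regular.

Choose $t=C\log(e+n/\kappa)$ so that Lemma 6 gives $\int w_t\,d\mu\le C\sqrt\kappa$. Integrate (15) and apply Theorem 9 to $w_t$ with $\beta=4\sqrt\kappa$:

$$
\log N(\kappa)\le8t\kappa+C\kappa+CK\ell(16\kappa)\le CK\ell(\kappa).
$$

(ii) and (iii). Put $u=\log(k+1)$. Note that $\log N(\kappa)<u$ implies $\lambda_k^*\le1/\kappa$.

Suppose first that $u\le n$. For $0<\eta\le1$ and $\kappa=\eta u/\log(en/u)$, we have $\ell(\kappa)\le\eta u(2+\log(4/\eta))$. By (i), $\log N(\kappa)<u$ when $\eta$ is small enough in terms of $K$. Since also $\lambda_k^*\le C$ by (4), we get $\lambda_k^*\le C_Ks_k$. The same computation with $n$ in place of $u$ shows that

$$
\lambda_k^*\le C_K/n\qquad\text{whenever }u>n .\tag{25}
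$$

For $u>n$ we use (16). By (8), (9) and dominated convergence, it holds for $\mu$ itself with the integral doubled. Let $\kappa\ge n$. A $1/2$-net of the sphere with at most $5^n$ points, together with (3), gives $\mathbf Ee^{8\sqrt\kappa|\mathbf X|}\le e^{CK\kappa}$. So the integral in (16) is at most 1 for $R=CK\sqrt\kappa$, and

$$
N(\kappa)\le(CK\kappa/n)^n .
$$

If $|\mathbf X|\le5K\sqrt n$ a.s., we take $R=6K\sqrt n$ instead and obtain

$$
N(\kappa)\le(CK^2\kappa/n)^{n/2}.
$$

This case includes uniform laws. Indeed, if $\mathbf X$ is uniform on the convex set $\Omega$ and $x\in\Omega$, then $(x+\Omega)/2\subset\Omega$. Hence

$$
\Lambda(\theta)\ge\langle\theta,x\rangle/2-n\log2+\Lambda(\theta/2)\ge\langle\theta,x\rangle/2-n\log2 .
$$

Taking $\theta=\sqrt n\,x/|x|$ in (3) gives $|x|\le5K\sqrt n$.

We have shown that $N(\kappa)\le(B\kappa/n)^{n/a}$ for $\kappa\ge n$. Here $B$ depends only on $K$, with $a=1$ in case (ii) and $a=2$ in case (iii). Put $\kappa=ne^{au/n}/2B$. If $\kappa\ge n$, then $\log N(\kappa)<u$, so $\lambda_k^*\le2Bn^{-1}e^{-au/n}$. Otherwise $e^{au/n}<2B$, and (25) gives a bound of the same form. $\square$

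**5. Convex trimming and lower bounds.** We now show that the hypothesis of Theorem 4 can always be achieved at a small cost in probability.

LEMMA 10. *Let $\mu$ be isotropic and log-concave, and let $A\ge1$. There is an open convex set $D\subset B(0,C_A\sqrt n)$ such that:*

(i) $\mu(D)\ge1-(n+1)^{-A}$ *and* $\mu(D)\ge3/4$;

(ii) *the law $\mu(\cdot\,|D)$ has mean of norm at most 1 and covariance between $I/2$ and $2I$;*

(iii) $\log\int_De^{\langle\theta,x\rangle}d\mu\le C_A\big(\ell(|\theta|^2)+1\big)$ *for all $\theta$.*

PROOF. Let $S_1,\dots,S_q$ be disjoint sets of positive measure, with barycenters $a_i$ and total measure $m$. Let $\mathsf H$ be the Shannon entropy of the partition formed by these sets and the complement of their union. Then, for $t>0$,

$$
\sum_i\mu(S_i)|a_i|^2\le8t\,\mathsf H+Cm\big(ne^{-ct}+\log^2(e/m)\big).\tag{26}
$$

For regular laws this is (14), with $U$ the index of the cell containing $\mathbf X$, because $W$ dominates the distance between means. It passes to the limit $\mu_\delta\to\mu$, since the convergence is in total variation with bounded second moments.

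Fix $r>0$. Put $t=C_1\log(e+n/r^2)$, with $C_1$ so large that $Cne^{-ct}\le r^2/4$ in (26), and put $p=r^2/32t$. Start from $\mathbf R^n$. As long as some half-space $\{\langle\theta,x\rangle\ge r\}$ with $|\theta|=1$ meets the current set in measure greater than $e^{1-p}$, remove that half-space.

The procedure stops after finitely many steps and leaves an open convex set $D_r$. The removed pieces are disjoint, and their barycenters have norm at least $r$. If their total measure is $m>0$, then

$$
\mathsf H\le m(p-1)+(1-m)\log\frac1{1-m}\le mp .
$$

Thus (26) gives $mr^2\le mr^2/2+Cm\log^2(e/m)$. It follows that

$$
\mu(\mathbf R^n\setminus D_r)\le e^{1-cr}.
$$

Let $r_0=C_2A\log(n+1)$ and $R=\sqrt n+r_0$. Let $D$ be the intersection of the open ball $B(0,R)$ with the sets $D_r$ for $r=2^ir_0\le R$, $i\ge0$. By (5) and the last display, $\mu(\mathbf R^n\setminus D)\le Ce^{-cr_0}$. For $C_2$ large this proves (i). It also proves (ii), because the fourth moments of unit linear forms are bounded by (5).

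We claim that for $|\theta|=1$ and all $r>0$,

$$
\mu\big(D\cap\{\langle\theta,x\rangle\ge r\}\big)\le C\exp\Big(-\frac{c_Ar^2}{\log(e+n/r^2)}\Big).\tag{27}
$$

For $r\ge R$ the set is empty. For $r_0\le r<R$, use the stopping rule at the level $2^ir_0\in(r/2,r]$. For $r<r_0$, use (5) and

$$
r<r_0\le C_A\log(e+n/r_0^2)\le C_A\log(e+n/r^2).
$$

Now let $\beta>0$ and $l=\log(e+n/\beta^2)$. For $r\ge\beta$, the right side of (27) is at most $Ce^{-c_Ar^2/l}$. Hence, for $|\theta|=1$,

$$
\int_De^{\beta\langle\theta,x\rangle}d\mu\le e^{\beta^2}+C\beta\int_\beta^\infty e^{\beta r-c_Ar^2/l}dr\le e^{C_A(\beta^2l+1)},
$$

which is (iii). $\square$

The lower bounds use the following elementary principle.

LEMMA 11. *Let $F$ be a bounded Lipschitz map from $\mathbf R^n$ into a Hilbert space, with $\int\sum_i|\partial_iF|^2d\mu\le\mathcal E$. If $\int_S|F|^2d\mu\ge1/4$ for a Borel set $S$, then*

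$$
N(16\mathcal E)\ge\Big(256\iint_{S\times S}\langle F(x),F(y)\rangle^2d\mu(x)\,d\mu(y)\Big)^{-1}.
$$

PROOF. We may assume that $N=N(16\mathcal E)$ is finite. Apply the spectral projection onto $[0,16\mathcal E)$ to each coordinate of $F$. The resulting map is within $1/4$ of $F$ in $L^2(\mu)$, and it takes values in a subspace of dimension at most $N$.

Let $\Pi$ be the orthogonal projection onto that subspace. Then $\int_S|\Pi F|^2d\mu\ge(1/2-1/4)^2$. With $G=\int_SF\otimes F\,d\mu$, this reads

$$
1/16\le\operatorname{tr}(\Pi G)\le\sqrt N\,|G| .
$$

The double integral in the statement equals $|G|^2$. $\square$

PROOF OF THEOREM 5. Put $u=\log(k+1)$, and note that $\log N(\kappa)\ge u$ implies $\lambda_k^*>1/\kappa$. For $k\le n$, linear functions give $\lambda_k^*\ge1\ge s_k$. Let $k>n$, and let $c_0$ be a small universal constant.

Suppose first that $u>c_0n$. Take $S=\mathbf R^n$ and

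$$
F(x)=(2a/\pi)^{n/4}e^{-a|x-\cdot|^2}\in L^2(\mathbf R^n),\qquad a>0 .
$$

Then $\langle F(x),F(y)\rangle=e^{-a|x-y|^2/2}$ and $\mathcal E=an$. By the slicing theorem, the double integral in Lemma 11 is at most $(C/a)^{n/2}$. Taking $a=Ce^{2u/n}$ gives $\lambda_k^*\ge cn^{-1}e^{-2u/n}$. In this range, the last quantity is at least a constant multiple of $s_k$.

Suppose now that $u\le c_0n$, which forces $n$ to be large. For an integer $1\le d\le n$, let

$$
F(x)=\sigma(x)^{\otimes d},\qquad\sigma(x)=\frac{x}{\max\{|x|,\sqrt n/2\}} .
$$

Differentiation gives $\sum_i|\partial_iF|^2\le4d$ outside $B(0,\sqrt n/2)$, and $\sum_i|\partial_iF|^2\le4d+4d^2/n$ inside it. So we may take $\mathcal E=8d$.

By (4), $\operatorname{Var}|\mathbf X|\le C$. Since $\mathbf E|\mathbf X|^2=n$, we have $|F(\mathbf X)|=1$ with probability at least $1/2$. Taking for $S$ the set $D$ of Lemma 10 with $A=1$, we get $\int_S|F|^2d\mu\ge1/4$.

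Use the inequality $z^{2d}\le(2d/\beta)^{2d}(e^{\beta z}+e^{-\beta z})$ with $\beta^2=d/\log(en/d)$. For this choice $\ell(\beta^2)\le Cd$, so Lemma 10(iii) gives

$$
\int_S\langle x,\theta\rangle^{2d}d\mu\le\big(Cd\log(en/d)\big)^d\qquad(|\theta|\le1).
$$

Moreover, $|\langle\sigma(x),\sigma(y)\rangle|\le2n^{-1/2}|\langle x,\sigma(y)\rangle|$. If $c_0$ is small enough, Lemma 11 now yields

$$
N(128d)\ge\Big(\frac{cn}{d\log(en/d)}\Big)^d\ge(en/d)^{d/2}\qquad(d\le c_0n).
$$

Choose $d=\lceil2u/\log(en/u)\rceil$. Since $u>\log(n+1)$, we have $\log(en/u)\le2u$. Therefore $d\le4u/\log(en/u)\le u$. It follows that $\log N(128d)\ge u$, and so $\lambda_k^*>1/(128d)\ge cs_k$. $\square$

PROOF OF THEOREM 2. Take $D$ from Lemma 10. The r.v. $\tilde{\mathbf X}$ is log-concave; let $\mathbf Y$ be its isotropic affine image. By Lemma 10(ii) and (7), the nonlinear variances of $\tilde{\mathbf X}$ and $\mathbf Y$ agree within a factor 2.

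By Lemma 10 and (6), there is a $K$ depending only on $A$ such that $|\mathbf Y|\le K\sqrt n$ and $\mathbf Y$ satisfies (3) for all $\theta$. Theorem 4(iii) gives the upper bound and the existence of NLPCs. Theorem 5 gives the lower bound. $\square$

Inverting (2) gives the count announced in Section 1. For the trimmed vector and $1/n\le\delta\le c$,

$$
c\,\delta^{-1}\log(en\delta)\le\log N(1/\delta)\le C_A\,\delta^{-1}\log(en\delta).
$$

By the min–max principle, $N(1/\delta)$ is the least dimension of a linear space that approximates every $\psi$ with $\mathbf E|\nabla\psi(\tilde{\mathbf X})|^2\le1$ to mean square error at most $\delta$.

**6. Two examples: uniform distributions on cubes and wedges.**

6.1. *The cube.* The uniform law on $(-\sqrt3,\sqrt3)^n$ is isotropic, and its nonlinear variances are the numbers $12/(\pi^2|m|^2)$ for nonzero $m\in\{0,1,2,\dots\}^n$. It satisfies $\Lambda(\theta)\le|\theta|^2/2$. Theorems 4(iii) and 5 therefore give $\lambda_k^*\asymp s_k$. Together with Theorem 2 for $A=7$, this proves Corollary 3.

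The same argument applies to every isotropic convex body satisfying (3) for all $\theta$, and in particular to every subgaussian one. Such a body has the spectrum of the cube, up to a factor depending on $K$, without any trimming.

For the standard normal r.v. $\mathbf G$, the Hermite polynomials of degree at most $d$ give $\binom{n+d}{n}\ge(d/n)^n$ eigenvalues not exceeding $d$. With Theorems 4(ii) and 5, this shows that $\lambda_k^*(\mathbf G)\asymp s_k'$. Consequently, if $\mathbf X$ is log-concave and its m.g.f. is everywhere at most that of $\mathbf G$, then

$$
\lambda_k^*(\mathbf X)\le C\lambda_k^*(\mathbf G)\qquad\text{for all }k .
$$

This extends the comparison of Milman (2018) from uniformly log-concave to subgaussian log-concave laws, at the price of a universal factor.

6.2. *A wedge.* For large $n$, put $r=\lfloor n^{2/3}\rfloor$ and $m=n-1-r\ge n/2$. Consider the convex domain

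$$
\Omega=\big\{(s,y,z)\in\mathbf R\times\mathbf R^r\times\mathbf R^m:\ s>0,\ |y|_\infty<1+s/2r,\ |z|_\infty<1-s/m\big\}.
$$

Under the uniform law, the density of $s$ is proportional to $(1+s/2r)^r(1-s/m)^m$. This function is at most $e^{-s/2}$, and it is at least $e^{-2s}$ on $(0,m/2)$. Using also the sign symmetries, we see that $\Sigma$ is diagonal with entries of order 1. By (7), passing to isotropic position changes the nonlinear variances by a bounded factor.

Let $b=m/8r$. For $\varepsilon\in\{-1,1\}^r$, define

$$
\psi_\varepsilon=(1-s/m)^{-m/2}\sin(4\pi s/m)\prod_{i=1}^r\sin(\pi y_i/b)
$$

on the set where $m/4<s<m/2$ and $0<\varepsilon_iy_i<b$ for all $i$. Put $\psi_\varepsilon=0$ elsewhere. These $2^r$ Lipschitz functions are nonzero on disjoint sets. Integrating first in $z$, we find

$$
\frac{\int_\Omega|\nabla\psi_\varepsilon|^2}{\int_\Omega\psi_\varepsilon^2}\le2+2\Big(\frac{4\pi}{m}\Big)^2+\frac{\pi^2r}{b^2}\le C .
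$$

Hence $\lambda_k^*\ge c$ for $k=2^r-1$, whereas $s_k\asymp n^{-2/3}\log n$. The upper bound in Theorem 2 therefore fails without trimming, even for convex bodies. The extra components live in the region $s>m/4$, whose probability is exponentially small.

**7. Discussion: extensions and open problems.** For isotropic log-concave vectors, the sequence of the cube is a lower bound up to a constant factor. Any larger deviation from it disappears after a convex trimming of polynomially small probability. Theorem 4 gives a condition on the m.g.f. under which no trimming is needed for $\log(k+1)\le n$, and for all $k$ in the uniform case. We do not claim that this condition is necessary.

Our sharp statements are restricted to the isotropic case. For a general covariance with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, Theorem 2 and (7) give only

$$
c\lambda_ns_k\le\lambda_k^*(\tilde{\mathbf X})\le C_A\lambda_1s_k .
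$$

It is natural to ask whether the rectangle with sides $\sqrt{12\lambda_j}$ is the right model for every covariance, with universal constants. We have not proved this. The present proof uses a single rate of decay for all directions in Lemma 6, and a positive answer would seem to need separate rates. It also remains to construct a suitable trimming from a sample.
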